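\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adam}{\texttt{Adam}}
\newcommand{\adamcb}{\texttt{AdamCB}}
\newcommand{\alg}{\texttt{RevoCB}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Horizon-Independent Regret\\ with Adaptive Batch Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch optimizers such as \adam{} can use past gradients to decide which samples to read next.
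For the average of $n$ convex losses in dimension $d$, with bounded gradients and batches of size $K$, Kim and Oh gave such a method with a regret bound whose leading term after $T$ rounds is $d\sqrt T$.
We show that the regret need not grow with $T$.
We present \emph{Revocable Metric with Combinatorial Bandit Sampling} (\alg), which has regret
$\Ocal\bigl(\sqrt{\min\{T,d\}}+\sqrt{\min\{KT,n\}}/K\bigr)$,
and hence $\Ocal(\sqrt d+\sqrt n/K)$ over an infinite horizon.
The losses need not be smooth or strongly convex.
A lower bound matches this rate up to an absolute constant for all $T,n,K,d$.
More generally, we determine the minimax regret for every list of per-sample gradient bounds, and \alg{} attains it without knowing the list.
For some lists, every method with non-adaptive batches is worse by a factor of order $\min\{\sqrt d,n/K\}$.
\end{abstract}

\section{Introduction}

\adam{} \citep{kingma} and its relatives are normally run on uniformly drawn mini-batches, even when a few samples have far larger gradients than the rest.
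\citet{liu} proposed to let a bandit algorithm choose the samples.
\citet{kim} replaced it by a combinatorial bandit that chooses $K$ distinct samples per round.
Their main theorem concerns convex losses with bounded gradients and bounded parameters. It bounds the cumulative regret of their method, \adamcb, on the full dataset by
\begin{equation}\label{eq:source}
\Ocal\biggl(d\sqrt T+\frac{\sqrt d}{n^{3/4}}\Bigl(\frac TK\ln\frac nK\Bigr)^{1/4}\biggr).
\end{equation}

The leading term of \eqref{eq:source} shows no gain from the batch size or from the sampling rule, and it exceeds the $\Ocal(\sqrt T)$ regret of projected stochastic gradient descent (SGD).
Moreover, the regret is measured on one fixed function, so the usual $\sqrt T$ lower bound of online learning does not apply.
Recent cutting-plane methods do have bounded regret \citep{gupta}. However, they need exact gradients, and here they give $\Ocal((n/K)\sqrt d)$.
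We therefore ask: \emph{what is the smallest regret that a mini-batch method can achieve, and does achieving it require adaptive batch selection?}

We answer both parts, up to absolute constants. Our contributions are the following.

\begin{itemize}
\item We give an algorithm, \alg, that follows the query protocol of \adamcb. With gradients bounded by $L$ on a domain of diameter $D$, its regret at every $T$ is of order at most
\begin{equation}\label{eq:uniform}
DL\biggl(\sqrt{\min\{T,d\}}+\frac{\sqrt{\min\{KT,n\}}}{K}\biggr)\;\le\;DL\Bigl(\sqrt d+\frac{\sqrt n}{K}\Bigr).
\end{equation}
If sample $i$ has its own unknown bound $L_i$, the two occurrences of $L$ on the right improve to the mean and the root mean square of the $L_i$, respectively (Theorem~\ref{thm:upper}).

\item We prove a matching lower bound for all randomized algorithms, all $T,n,K,d$ and every list $L_1,\dots,L_n$ (Theorem~\ref{thm:lower}). No logarithmic factor separates the two bounds.

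\item We prove that adaptive selection is necessary. If the batches do not depend on the feedback, the regret can be larger by a factor of order $\min\{\sqrt d,n/K\}$, whatever the parameter update (Theorem~\ref{thm:oblivious}).
\end{itemize}

These results need a new parameter update, because the regret of \adamcb{} itself grows at least like $\sqrt T$ (Section~\ref{sec:compare}).
\alg{} keeps the combinatorial sampling step. It replaces the moment estimates of \adam{} by a damped snapshot gradient and a full second-moment matrix.

\section{Preliminaries}

\subsection{Notations}

Write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_\X$ for Euclidean projection onto $\X$.
The $l$-th coordinate of $\theta\in\R^d$ is $\theta^{(l)}$.
For $c\in\R^N$, let
\[
\|c\|_{(d)}:=\max_{F\subseteq[N],\,|F|\le d}\Bigl(\sum_{k\in F}c_k^2\Bigr)^{1/2}
\]
be the Euclidean norm of its $d$ entries of largest magnitude.

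\subsection{Objective Function and Mini-Batches}

Let $f_i$ be the loss on sample $i$, a convex function on a convex set $\X\subseteq\R^d$.
The objective is the empirical risk $f=\frac1n\sum_{i=1}^nf_i$.
Fix measurable subgradient selections $g_i$, so that
\begin{equation}\label{eq:convex}
f_i(u)\ge f_i(\theta)+\ip{g_i(\theta)}{u-\theta}\qquad\text{for all }u,\theta\in\X,
\end{equation}
and put $g=\frac1n\sum_ig_i$.
Fix a batch size $K\in[n]$.
In \emph{round} $t$, an algorithm chooses one point $\theta_t\in\X$ and $K$ distinct samples, and observes $g_i(\theta_t)$ for these samples.

\subsection{Regret Minimization}

Let $\theta^*$ minimize $f$ over $\X$. The cumulative regret is
\[
\Reg(T):=\E\sum_{t=1}^T\bigl(f(\theta_t)-f(\theta^*)\bigr).
\]
When $\X$ contains a global minimizer, this is the quantity bounded in \eqref{eq:source}.
Every round is charged, including those spent computing snapshot gradients.

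\subsection{Related Work: Sampling, Variance Reduction and Cutting Planes}

\subsubsection{Adaptive Sampling and Mini-Batches}

Bandit methods for learning a sampling distribution were developed by \citet{namkoong}, \citet{salehi} and \citet{borsos}, and for batches by \citet{zeng}.
They reduce the second moment of the gradient estimate. For Lipschitz losses, this improves the coefficient of $\sqrt T$ in the regret.
The mini-batch speedup of \citet{dekel} assumes smoothness.
That of \citet{duchi} covers nonsmooth losses, but evaluates the members of a batch at different perturbed points.

\subsubsection{Variance Reduction}

Our gradient estimate is a variant of SVRG \citep{johnson}.
Growing snapshot batches appear in \citet{babanezhad}, and doubling epochs in \citet{allenzhu}.
\citet{driggs} study biased estimates that weight the snapshot and the correction differently, as ours does.
Mixing uniform sampling with sampling proportional to Lipschitz constants is also known \citep{needell,schmidt}.
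These analyses use smoothness to control the norm of the noise.
For our losses that norm can stay large arbitrarily close to $\theta^*$, so we use the bias in another way (Lemma~\ref{lem:damp}).

\subsubsection{Cutting-Plane Methods}

\citet{dong} minimize a nonsmooth finite sum to high accuracy with $\widetilde\Ocal(nd)$ subgradients. That guarantee concerns the output and not the cumulative loss of the queries.
For the cutting-plane game of \citet{gollapudi}, \citet{cai} obtained regret $\Ocal(d)$.
\citet{gupta} obtained the optimal $\Ocal(\sqrt d)$ by revoking old updates of a variable metric.
\citet{sakaue} extended revocation to arbitrary bounded gradients and derived small-loss bounds for online convex optimization.

These last two papers are the closest to ours in technique.
Our parameter update is that of \citet{gupta}, combined as in \citet{sakaue} with the constraint reduction of \citet{cutkosky}.
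With a known uniform bound on the inputs, Lemma~\ref{lem:metric} below is essentially Theorem~2 of \citet{sakaue}. We add only its dependence on the $d$ largest input norms.
Applied directly to mini-batch losses, the small-loss bound still grows like $\sqrt T$ unless $\theta^*$ minimizes every batch loss.
The main new ingredients here are Lemmas~\ref{lem:damp} and~\ref{lem:select}, which remove this obstacle and give the sharp dependence on $n$, $K$ and the $L_i$.

\section{Proposed Algorithm: RevoCB}

\subsection{RevoCB Algorithm}

Algorithm~\ref{alg:main} runs in epochs. Epoch $j\ge0$ consists of the \emph{steps} $k\in E_j:=\{2^j,\dots,2^{j+1}-1\}$.
It begins by estimating the gradient at a snapshot $z_j$. This takes at most $2^j$ rounds, with the last batch padded if necessary.
Each step then takes two rounds, one at the iterate $x_k$ and one at $z_j$.
The sequence $(\theta_t)$ lists the query points of all these rounds.

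\begin{algorithm}[ht]
\caption{Revocable Metric with Combinatorial Bandit Sampling (\alg)}\label{alg:main}
\KwIn{domain $\X$, diameter bound $D$, batch size $K$, initial point $x_1\in\X$}
$z_0\leftarrow x_1$, and $w_i\leftarrow0$ for all $i\in[n]$\;
\For{$j=0,1,2,\dots$}{
  Draw a uniformly random set $I_j\subseteq[n]$ of size $\min\{2^jK,n\}$\;
  Query $I_j$ at $z_j$ and set $\mu_j\leftarrow|I_j|^{-1}\sum_{i\in I_j}g_i(z_j)$\;
  \For{$k\in E_j$}{
    $(J_k,p_k)\leftarrow\texttt{Batch-Selection}(w)$ (Algorithm~\ref{alg:batch})\;
    Query $J_k$ at $x_k$ and at $z_j$, and compute $v_k$ by \eqref{eq:estimate}\;
    Update the weights $w$ by \eqref{eq:weights}\;
    $x_{k+1}\leftarrow\texttt{Metric-Update}(v_k)$ (Algorithm~\ref{alg:metric})\;
  }
  Draw $k$ uniformly from $E_j$ and set $z_{j+1}\leftarrow x_k$\;
}
\end{algorithm}

\subsection{Batch Selection: Combinatorial Bandit Sampling}

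Algorithm~\ref{alg:batch} spreads half of the sampling budget uniformly and the other half in proportion to the weights.
As in \adamcb, dependent rounding (Appendix~\ref{app:additional}) turns the inclusion probabilities into exactly $K$ distinct samples.

\begin{algorithm}[ht]
\caption{\texttt{Batch-Selection}}\label{alg:batch}
\KwIn{weights $w_1,\dots,w_n\ge0$ with sum $W$}
$\tilde p_i\leftarrow\frac K{2n}+\frac{Kw_i}{2W}$ if $W>0$, and $\tilde p_i\leftarrow\frac Kn$ otherwise\;
$p_i\leftarrow\min\{1,c\tilde p_i\}$, where $c\ge1$ is chosen so that $\sum_ip_i=K$\;
\Return $(\texttt{DepRound}(p),\,p)$
\end{algorithm}

A suitable $c$ exists because $\sum_i\min\{1,c\tilde p_i\}$ is continuous in $c$, is at most $K$ at $c=1$, and equals $n$ for large $c$.

\subsection{Computing Damped Gradient Estimates}

For $k\in E_j$ and every $i\in[n]$, define $e_{i,k}:=g_i(x_k)-g_i(z_j)$. The algorithm sees these vectors for $i\in J_k$ and forms
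\begin{equation}\label{eq:estimate}
v_k:=\sum_{i\in J_k}\frac{e_{i,k}}{np_{i,k}}+\beta\mu_j,\qquad\beta:=\frac9{10}.
\end{equation}
The choice $\beta=1$ would give the usual SVRG estimate. Our analysis requires $\beta<1$.

\subsection{Update of Sample Weights}

Each weight records the largest correction observed for its sample:
\begin{equation}\label{eq:weights}
w_i\leftarrow\max\{w_i,\|e_{i,k}\|\}\qquad\text{for }i\in J_k.
\end{equation}
The weights are carried over from one epoch to the next.

\subsection{Update of Model Parameters}

Set $\kappa:=1/19$ and $M_k:=\bigl\|(\|v_1\|,\dots,\|v_k\|)\bigr\|_{(d)}$.
Algorithm~\ref{alg:metric} keeps an unconstrained point $y$, a scale $\Lambda$ and a set $\Act$ of active steps.
Initially $y=x_1$, $\Lambda=0$ and $\Act=\emptyset$.
At every moment its preconditioner is
\[
H:=\lambda I_d+\sum_{l\in\Act}\gamma_lq_lq_l^\top,\qquad\lambda:=\frac{4\Lambda}{\kappa D}.
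\]
In line~5 the velocity changes only when an index is removed. The path therefore has at most $|\Act|+1$ linear pieces and can be computed exactly.

\begin{algorithm}[ht]
\caption{\texttt{Metric-Update} at step $k$}\label{alg:metric}
\KwIn{vector $v_k$}
\lIf{$M_k>\Lambda$}{restart with $\Lambda\leftarrow2M_k$, $\Act\leftarrow\emptyset$, $y\leftarrow x_k$}
\lIf{$\Lambda=0$}{\Return $x_k$}
$y_k\leftarrow y$, and $\nu\leftarrow(y-x_k)/\|y-x_k\|$, with $\nu\leftarrow0$ if $y=x_k$\;
$q_k\leftarrow v_k+\max\{0,-\ip{v_k}{\nu}\}\,\nu$\;
Move $y$ for one unit of time with velocity $-H^{-1}q_k$, removing each $l$ from $\Act$ as soon as $\gamma_l|\ip{q_l}{y-y_l^+}|=\kappa$\;
$y_k^+\leftarrow y$ and $s_k\leftarrow\ip{q_k}{y_k-y_k^+}$\;
\lIf{$s_k>D\Lambda/k^2$}{set $\gamma_k\leftarrow\kappa^2/(4s_k)$ and insert $k$ into $\Act$}
\Return $\Pi_\X(y)$
\end{algorithm}

\section{Regret Analysis}

We make two assumptions.

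\begin{assumption}[Bounded gradient]\label{as:grad}
There are $L_1,\dots,L_n\ge0$ with $\|g_i(\theta)\|\le L_i$ for all $i\in[n]$ and $\theta\in\X$.
\end{assumption}

\begin{assumption}[Bounded parameter]\label{as:diam}
The set $\X$ is known, compact and convex, with diameter at most $D>0$.
\end{assumption}

\paragraph{Discussion of Assumptions.}
With $L_i=L$, these are the two assumptions of \citet{kim} in their usual form on a domain, as in \citet{reddi}.
Kim and Oh state them along the trajectory of an unprojected method, and their proof also applies the distance bound to the minimizer.
We enforce boundedness by projection.
If a minimizer is known to lie within a given distance of $x_1$, one can take $\X$ to be the corresponding ball.
The algorithm is told neither $T$ nor anything about the $L_i$.

\subsection{Regret Bound of RevoCB}

Let $\bar L:=\frac1n\sum_iL_i$ and $m:=\min\{T,n/K\}$. Define
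\begin{equation}\label{eq:gamma}
\Gamma_T:=\min_{S\subseteq[n]}\Biggl\{\frac mn\sum_{i\in S}L_i+\sqrt{\frac m{Kn}\sum_{i\notin S}L_i^2}\Biggr\}.
\end{equation}

\begin{theorem}[Regret bound of \alg]\label{thm:upper}
Under Assumptions~\ref{as:grad} and~\ref{as:diam}, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le CD\Bigl(\bar L\sqrt{\min\{T,d\}}+\Gamma_T\Bigr)\qquad\text{for every }T\ge1,
\]
where $C\le1.6\cdot10^5$ is an absolute constant. In particular,
\begin{equation}\label{eq:infinite}
\sup_{T\ge1}\Reg(T)\le CD\biggl(\bar L\sqrt d+\frac1K\Bigl(\sum_{i=1}^nL_i^2\Bigr)^{1/2}\biggr).
\end{equation}
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:upper}.}
The first term is present even with exact gradients.
The second is the cost of not having seen the whole dataset, and it stops growing after $n/K$ rounds.
The set $S$ in \eqref{eq:gamma} accounts for large gradients that are too rare to be found in $T$ rounds.

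Suppose that all $L_i=L$. The expression in \eqref{eq:gamma} is concave in $|S|$, so $\Gamma_T=L\min\{m,\sqrt{m/K}\}=L\sqrt{m/K}$. This gives \eqref{eq:uniform}.
Over long horizons, that bound falls in proportion to $1/K$ until $K$ is of order $\sqrt{n/d}$.
Since the expected sum of the gaps is finite, $f(\theta_t)\to f(\theta^*)$ almost surely.

We have not optimized $C$.
The parameter update takes $\Ocal(d^2\log(T+1))$ amortized operations per step (Appendix~\ref{app:additional}), compared with $\Ocal(d)$ for \adam.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}

Define
\[
\varphi(r):=r-\kappa|r|,\qquad a(\theta):=\ip{g(\theta)}{\theta-\theta^*},\qquad\varepsilon_j:=\|\mu_j-g(z_j)\|.
\]
By \eqref{eq:convex}, $a(\theta)\ge f(\theta)-f(\theta^*)\ge0$ on $\X$.
Let $\E_k$ denote expectation given everything that precedes the draw of $J_k$.
The proof rests on three lemmas, all under Assumptions~\ref{as:grad} and~\ref{as:diam}. The first is deterministic.

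\begin{lemma}\label{lem:metric}
For arbitrary inputs $v_1,\dots,v_N$ and every $u\in\X$, the iterates of Algorithm~\ref{alg:metric} satisfy
\[
\sum_{k=1}^N\varphi\bigl(\ip{v_k}{x_k-u}\bigr)\le360\,DM_N.
\]
\end{lemma}

For bounded inputs, the right side is bounded uniformly in $N$.
The price is the absolute value in $\varphi$, through which ordinary sampling noise would accumulate.
The second lemma shows that the damping in \eqref{eq:estimate} cancels this cost, up to a small multiple of the gap at the snapshot.

\begin{lemma}\label{lem:damp}
For every $j\ge0$ and $k\in E_j$,
\[
\E_k\,\varphi\bigl(\ip{v_k}{x_k-\theta^*}\bigr)\ge\tfrac{17}{20}\,a(x_k)-\tfrac15\,a(z_j)-D\varepsilon_j.
\]
\end{lemma}

The third lemma controls the snapshot errors and the input norms.
A correction that greatly exceeds its weight at least doubles that weight, so the cost of learning the weights is a geometric sum.

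\begin{lemma}\label{lem:select}
If $h\ge0$ is an integer and $N=2^{h+1}-1\le T$, then
\[
\sum_{j=0}^h2^j\,\E\varepsilon_j\le4\Gamma_T\qquad\text{and}\qquad\E M_N\le15\bar L\sqrt{\min\{T,d\}}+9\Gamma_T.
\]
\end{lemma}

Each snapshot is a random iterate of the preceding epoch.
When Lemma~\ref{lem:damp} is summed over $k$, the terms $a(z_j)$ are therefore absorbed by the terms $a(x_k)$.
Lemmas~\ref{lem:metric} and~\ref{lem:select} bound what remains. Appendix~\ref{app:upper} gives the full proofs.

\subsection{Comparisons with AdamCB and Other Methods}\label{sec:compare}

\begin{table}[ht]
\centering
\caption{Regret bounds for $D=L_1=\dots=L_n=1$}\label{tab:compare}
\begin{tabular}{ll}
\toprule
Method & Regret\\
\midrule
\adamcb{} \citep{kim}, as stated there & $\Ocal\bigl(d\sqrt T+\sqrt d\,n^{-3/4}(\frac TK\ln\frac nK)^{1/4}\bigr)$\\
Projected SGD \citep{zinkevich} & $\Ocal(\sqrt T)$\\
\citet{sakaue} on uniform batches$^\dag$ & $\Ocal(\sqrt d+d^{1/4}\sqrt{\Delta T})$\\
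\citet{gupta} on full gradients$^\ddag$ & $\Ocal((n/K)\sqrt d)$\\
\alg{} (Theorem~\ref{thm:upper}) & $\Ocal\bigl(\sqrt{\min\{T,d\}}+\sqrt{\min\{KT,n\}}/K\bigr)$\\
Any algorithm (Theorem~\ref{thm:lower}) & $\Omega\bigl(\sqrt{\min\{T,d\}}+\sqrt{\min\{KT,n\}}/K\bigr)$\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.9\textwidth}{\small $^\dag$ $\Delta$ is the expected suboptimality of $\theta^*$ for the loss of one uniform batch.\\ $^\ddag$ One full gradient takes $\lceil n/K\rceil$ rounds.}
\end{table}

Table~\ref{tab:compare} lists the bounds that earlier methods give in our protocol.
For example, when $K=1$ and $n=d$, the best of them in the worst case is $\min\{\sqrt T,d^{3/2}\}$. Theorem~\ref{thm:upper} gives $\min\{\sqrt T,\sqrt d\}$.

\paragraph{Why the update of \adamcb{} must change.}
Run \adamcb{} with the schedules of its main theorem, fixed hyperparameters and a positive exploration rate.
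Take $d=1$ and $f_i(\theta)=|\theta|$ for all $i$, with subgradient $1$ at zero.
The inclusion probabilities are bounded away from zero. Hence the magnitude of the gradient estimate lies between two positive constants, and the second-moment estimate is bounded.
The momentum parameter tends to zero and the learning rate is proportional to $1/\sqrt t$.
So for some $c>0$ and all large $t$,
\[
|\theta_t|+|\theta_{t+1}|\ge|\theta_{t+1}-\theta_t|\ge c/\sqrt t .
\]
The regret thus grows at least like $\sqrt T$.

\paragraph{Optimality of \alg.}
In the next two theorems, $\X$ is the ball of diameter $D$ centered at the origin.
The algorithm may be randomized, may observe the loss values of its batch, and may know $T$ and the list $L_1,\dots,L_n$ up to order.
In every hard instance, $\X$ contains a global minimizer.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $T,n,d\ge1$, $K\in[n]$ and $L_1,\dots,L_n\ge0$, and for every algorithm, there are convex losses that satisfy Assumption~\ref{as:grad} with a permutation of $L_1,\dots,L_n$ and give
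\[
\Reg(T)\ge\frac D{200}\Bigl(\bar L\sqrt{\min\{T,d\}}+\Gamma_T\Bigr).
\]
\end{theorem}

Call the batches \emph{non-adaptive} if their whole sequence is drawn before any feedback is observed.
This includes uniform sampling and random reshuffling. The query points may still depend on the feedback in any way.

\begin{theorem}[Non-adaptive batches]\label{thm:oblivious}
Let $T\ge nd/K$. For every algorithm with non-adaptive batches, there are convex losses that satisfy Assumption~\ref{as:grad} with a permutation of $(L,0,\dots,0)$ and give
\[
\Reg(T)\ge\frac{DL\sqrt d}{32K}.
\]
\end{theorem}

On these instances, \eqref{eq:infinite} is $\Ocal(DL(\sqrt d/n+1/K))$.
Adaptive batch selection therefore gains a factor of order $\min\{\sqrt d,n/K\}$.
Theorems~\ref{thm:lower} and~\ref{thm:oblivious} are proved in Appendices~\ref{app:lower} and~\ref{app:oblivious}.

\section*{Reproducibility Statement}

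The results are theoretical and we report no experiments.
The appendix proves all of them, including the parts adapted from earlier work. No lemma of \citet{kim} is used.

\appendix

\section{Auxiliary Lemmas}

The following facts are standard.

\begin{lemma}[Dependent rounding; \citealp{gandhi}]\label{lem:round}
Let $p\in[0,1]^n$ have sum $K$, and let $J=\texttt{DepRound}(p)$.
Then $|J|=K$ and $\Pr(i\in J)=p_i$. For all $c_1,\dots,c_n\ge0$, the variance of $\sum_{i\in J}c_i$ is at most $\sum_ip_ic_i^2$.
\end{lemma}
\begin{proof}
Each move of the procedure (Appendix~\ref{app:additional}) adds a mean-zero quantity to one coordinate and subtracts it from another.
So the sum is preserved, each coordinate is a martingale, and each product of two distinct coordinates is a supermartingale.
Hence $\Pr(i,i'\in J)\le p_ip_{i'}$ for $i\ne i'$, and the cross terms in the variance are nonpositive.
\end{proof}

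\begin{lemma}[Sampling without replacement]\label{lem:wor}
Let $u_1,\dots,u_n\in\R^d$ have mean $\bar u$, and let $I$ be a uniform subset of $[n]$ of size $b$, where $1\le b<n$. Then
$\E\|\frac1b\sum_{i\in I}u_i-\bar u\|^2\le\frac1{bn}\sum_i\|u_i\|^2$.
\end{lemma}
\begin{proof}
Expanding the square shows that the left side equals $\frac{n-b}{n-1}\cdot\frac1{bn}\sum_i\|u_i-\bar u\|^2$.
\end{proof}

\begin{lemma}\label{lem:top}
The function $\|\cdot\|_{(d)}$ is a norm, is monotone on nonnegative vectors, and satisfies $\|c\|_{(d)}\le\|c\|\le\sum_k|c_k|$.
If $\omega_k\in[0,1]$ and $\sum_k\omega_k\le d$, then $\sum_k\omega_kc_k^2\le\|c\|_{(d)}^2$.
\end{lemma}
\begin{proof}
The first claims follow from the definition. For the last, the sum is largest when weight one is placed on the $\min\{d,N\}$ largest values of $c_k^2$.
\end{proof}

\section{Proof for RevoCB Regret Bound}\label{app:upper}

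We use repeatedly that $\varphi(r)=\min\{(1-\kappa)r,(1+\kappa)r\}$.
Thus $\varphi$ is increasing, $2$-Lipschitz and positively homogeneous, and $\varphi(r+r')\ge\varphi(r)+\varphi(r')$.

\subsection{Proof for Lemma~\ref{lem:metric}}

The distance and trace arguments below follow \citet{gupta} and \citet{sakaue}.

\paragraph{Removing the constraint.}
Steps with $\Lambda=0$ after line~1 have $v_k=0$ and can be ignored.
At any other step, $x_k=\Pi_\X(y_k)$, so $\ip{\nu}{x_k-u}\ge0$.
Line~4 either leaves $v_k$ unchanged or removes its component along $\nu$. Hence $\|q_k\|\le\|v_k\|$ and $\ip{q_k}{\nu}\ge0$.
It follows that
\[
r_k:=\ip{q_k}{y_k-u}\ge\ip{q_k}{x_k-u}\ge\ip{v_k}{x_k-u}.
\]
It is therefore enough to bound $\sum_k\varphi(r_k)$.

A \emph{stage} starts at a restart and ends just before the next restart, or after step $N$.
Fix a stage. Both $\Lambda$ and $\lambda$ are constant in it, and $M_k\le\Lambda$ at all its steps. The sums below run over this stage.
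Call an inserted index \emph{revoked} if line~5 removes it during the stage, and \emph{surviving} otherwise.

\paragraph{The distance potential.}
Let $P:=\frac12(y-u)^\top H(y-u)$ and $r_k^+:=\ip{q_k}{y_k^+-u}=r_k-s_k$.
At the start of the stage, $P\le\lambda D^2/2$.
For an inserted index $k$, let $\zeta_k$ be the value of $\ip{q_k}{y-y_k^+}$ when $k$ is revoked, or at the end of the stage if it survives.
Then $\gamma_k|\zeta_k|\le\kappa$, with equality for revoked indices.
The potential changes in three ways.
\begin{itemize}
\item On each linear piece of move $k$, its derivative is $-\ip{q_k}{y-u}$. This is at most $-r_k^+$, because $\ip{q_k}{y}$ is nonincreasing during the move. The move lasts one unit of time.
\item Inserting $k$ adds $\frac{\gamma_k}2(r_k^+)^2$.
\item Revoking $k$ subtracts $\frac{\gamma_k}2(r_k^++\zeta_k)^2$.
\end{itemize}
The final value of $P$ is at least $\sum_{k\text{ surviving}}\frac{\gamma_k}2(r_k^++\zeta_k)^2$. Therefore
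\[
\sum_kr_k^+\le\frac{\lambda D^2}2-\sum_{k\text{ inserted}}\Bigl(\gamma_k\zeta_kr_k^++\frac{\gamma_k}2\zeta_k^2\Bigr)
\le\frac{\lambda D^2}2+\kappa\sum_k|r_k^+|-2\sum_{k\text{ revoked}}s_k.
\]
The last step uses $\gamma_k\zeta_k^2/2=\kappa^2/(2\gamma_k)=2s_k$ for revoked $k$.
Now $s_k\ge0$ and $\varphi(r_k)\le\varphi(r_k^+)+2s_k$. An index that is not inserted has $s_k\le D\Lambda/k^2$. Thus
\begin{equation}\label{eq:stage}
\sum_k\varphi(r_k)\le\frac{\lambda D^2}2+\frac{\pi^2}3D\Lambda+2\sum_{k\text{ surviving}}s_k.
\end{equation}

\paragraph{The surviving indices.}
For surviving $k$, we have $q_k\ne0$. Put
\[
\bar H_k:=\lambda I_d+\sum_{l<k,\ l\text{ surviving}}\gamma_lq_lq_l^\top,\qquad\ell_k:=q_k^\top\bar H_k^{-1}q_k.
\]
Every earlier surviving index is active throughout move $k$, so $H\succeq\bar H_k$ during that move.
Since $s_k$ is the integral of $q_k^\top H^{-1}q_k$ over the move, we obtain
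\begin{equation}\label{eq:leverage}
s_k\le\ell_k\le\|q_k\|^2/\lambda\qquad\text{and}\qquad\gamma_k\ell_k\ge\kappa^2/4.
\end{equation}
The Sherman--Morrison formula and the inequality $\|\bar H_k^{-1}q_k\|\ge\ell_k/\|q_k\|$ give
\[
\tr\bar H_k^{-1}-\tr(\bar H_k+\gamma_kq_kq_k^\top)^{-1}
=\frac{\gamma_k\|\bar H_k^{-1}q_k\|^2}{1+\gamma_k\ell_k}
\ge\frac{\gamma_k\ell_k}{1+\gamma_k\ell_k}\cdot\frac{\ell_k}{\|q_k\|^2}
\ge\frac{\kappa^2s_k}{5\|q_k\|^2}.
\]
The left sides telescope to at most $d/\lambda$.
So the numbers $\omega_k:=\kappa^2\lambda s_k/(5\|q_k\|^2)$ sum to at most $d$, and they lie in $[0,1]$ by \eqref{eq:leverage}.
By Lemma~\ref{lem:top}, $\sum_k\omega_k\|q_k\|^2\le\Lambda^2$. Equivalently,
\[
\sum_{k\text{ surviving}}s_k\le\frac{5\Lambda^2}{\kappa^2\lambda}.
\]

\paragraph{Summing over stages.}
With $\lambda=4\Lambda/(\kappa D)$ and $\kappa=1/19$, the right side of \eqref{eq:stage} is at most
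$(\frac2\kappa+\frac{\pi^2}3+\frac5{2\kappa})D\Lambda\le90D\Lambda$.
Each restart more than doubles $\Lambda$, and the last value is at most $2M_N$.
The values of $\Lambda$ therefore sum to at most $4M_N$, which proves the lemma. \qed

\subsection{Proof for Lemma~\ref{lem:damp}}

Write $x=x_k$ and $z=z_j$, and set
\[
\xi_i:=\ip{e_{i,k}}{x-\theta^*},\qquad B_i:=f_i(\theta^*)-f_i(z)-\ip{g_i(z)}{\theta^*-z}\ge0.
\]
Two applications of \eqref{eq:convex} give
\[
\ip{g_i(x)}{x-\theta^*}\ge f_i(x)-f_i(\theta^*)\ge f_i(z)+\ip{g_i(z)}{x-z}-f_i(\theta^*).
\]
Subtracting $\ip{g_i(z)}{x-\theta^*}$ shows that $\xi_i\ge-B_i$. Hence
\begin{equation}\label{eq:onesided}
\frac1n\sum_{i=1}^n\min\{\xi_i,0\}\ge-\frac1n\sum_{i=1}^nB_i=f(z)-f(\theta^*)-a(z)\ge-a(z).
\end{equation}

Since $g(z)=g(x)-\frac1n\sum_ie_{i,k}$, the definition of $v_k$ yields
\[
\ip{v_k}{x-\theta^*}=\beta a(x)+\sum_{i\in J_k}\frac{\xi_i}{np_{i,k}}+\frac\beta n\sum_{i=1}^n(-\xi_i)+\beta\ip{\mu_j-g(z)}{x-\theta^*}.
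\]
On the right, only $J_k$ is random under $\E_k$.
Superadditivity and homogeneity of $\varphi$, together with Lemma~\ref{lem:round}, give
\[
\E_k\,\varphi\bigl(\ip{v_k}{x-\theta^*}\bigr)\ge\beta(1-\kappa)a(x)+\frac1n\sum_{i=1}^n\bigl(\varphi(\xi_i)+\beta\varphi(-\xi_i)\bigr)-\beta(1+\kappa)D\varepsilon_j.
\]
The constants satisfy $1-\beta=\kappa(1+\beta)=\frac1{10}$. For every real $\xi$, therefore,
\[
\varphi(\xi)+\beta\varphi(-\xi)=(1-\beta)\xi-\kappa(1+\beta)|\xi|=\tfrac15\min\{\xi,0\}.
\]
Only the negative parts of the $\xi_i$ remain, and \eqref{eq:onesided} bounds them.
Finally, $\beta(1-\kappa)=\frac{81}{95}\ge\frac{17}{20}$ and $\beta(1+\kappa)=\frac{18}{19}\le1$. \qed

\subsection{Proof for Lemma~\ref{lem:select}}

Let $S$ attain the minimum in \eqref{eq:gamma}.
If $T\ge n/K$, the expression minimized there is $K^{-1}\bigl(\sum_{i\in S}L_i+(\sum_{i\notin S}L_i^2)^{1/2}\bigr)$. It is smallest at the empty set, so in this case we take $S=\emptyset$.
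Write $\Gamma_T=\Gamma'+\Gamma''$, where
\[
\Gamma':=\frac mn\sum_{i\in S}L_i,\qquad\Gamma'':=\sqrt{\frac m{Kn}\sum_{i\notin S}L_i^2}.
\]
Either $S=\emptyset$ or $N\le T=m$. In both cases,
\begin{equation}\label{eq:heavy}
\frac Nn\sum_{i\in S}L_i\le\Gamma'.
\end{equation}

\paragraph{Snapshot errors.}
If $2^jK\ge n$, then $\varepsilon_j=0$. Any other $j\le h$ satisfies $2^j\le m$.
For such $j$, split $\mu_j-g(z_j)$ into the contributions of $S$ and of its complement.
The triangle inequality for the first and Lemma~\ref{lem:wor} for the second give
\[
\E\varepsilon_j\le\frac2n\sum_{i\in S}L_i+\sqrt{\frac1{2^jKn}\sum_{i\notin S}L_i^2}.
\]
We have $\sum_{j\le h}2^j=N$ and $\sum_{j:\,2^j\le m}2^{j/2}\le4\sqrt m$.
With \eqref{eq:heavy}, this yields $\sum_{j\le h}2^j\E\varepsilon_j\le2\Gamma'+4\Gamma''\le4\Gamma_T$.

\paragraph{Inclusion probabilities.}
Let $w_{i,k}$ be the weights used to draw $J_k$, and let $W_k$ be their sum.
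Since $\|e_{i,k}\|\le2L_i$, we have $W_k\le2n\bar L$.
Algorithm~\ref{alg:batch} guarantees
\begin{equation}\label{eq:probs}
p_{i,k}\ge\frac K{2n},\qquad\frac{w_{i,k}}{p_{i,k}}\le w_{i,k}+\frac{2W_k}K,\qquad p_{i,k}\le\frac Kn\ \text{ whenever }w_{i,k}=0.
\end{equation}
The first two inequalities follow from $p_i\ge\min\{1,\tilde p_i\}$.
The third holds because a sample of weight zero has the smallest of $n$ probabilities that sum to $K$.

\paragraph{Splitting the estimate.}
The set $U_k:=\{i\notin S:\|e_{i,k}\|>2w_{i,k}\}$ is determined before $J_k$ is drawn. Put
\[
Y_k:=\sum_{i\in J_k\cap U_k}\frac{\|e_{i,k}\|}{np_{i,k}},\qquad Z_k:=\sum_{i\in J_k\cap S}\frac{\|e_{i,k}\|}{np_{i,k}}.
\]
By \eqref{eq:probs} and $|J_k|=K$, the other members of $J_k$ contribute at most
\[
\frac2n\sum_{i\in J_k}\frac{w_{i,k}}{p_{i,k}}\le\frac{6W_k}n\le12\bar L
\]
to $\|v_k\|$. Also $\E_kY_k\le2\bar L$ and $\|\mu_j\|\le\bar L+\varepsilon_j$. For $k\in E_j$, it follows that
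\[
\|v_k\|\le15\bar L+|Y_k-\E_kY_k|+Z_k+\varepsilon_j.
\]
Lemma~\ref{lem:top} and Jensen's inequality now give
\begin{equation}\label{eq:split}
\E M_N\le15\bar L\sqrt{\min\{N,d\}}+\Bigl(\sum_{k\le N}\E(Y_k-\E_kY_k)^2\Bigr)^{1/2}+\sum_{k\le N}\E Z_k+\sum_{j\le h}2^j\E\varepsilon_j.
\end{equation}
The third term is at most $\frac{2N}n\sum_{i\in S}L_i\le2\Gamma'$, and the fourth is at most $4\Gamma_T$.

\paragraph{The cost of learning the weights.}
By Lemma~\ref{lem:round} and $np_{i,k}\ge K/2$,
\[
\E_k(Y_k-\E_kY_k)^2\le\frac4{K^2}\sum_{i\in U_k}p_{i,k}\|e_{i,k}\|^2=\frac4{K^2}\,\E_k\sum_{i\in J_k\cap U_k}\|e_{i,k}\|^2.
\]
Fix $i\notin S$ and list the values $\|e_{i,k}\|$ at the steps with $i\in J_k\cap U_k$.
By \eqref{eq:weights}, each is more than twice the preceding one, and all are at most $2L_i$.
Their squares therefore sum to at most $\frac{16}3L_i^2$.

The list is empty unless $i\in J_1\cup\dots\cup J_N$.
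Until $i$ first belongs to one of these batches, its weight is zero.
By \eqref{eq:probs}, the list is thus nonempty with probability at most $\min\{1,NK/n\}\le Km/n$. Consequently,
\[
\sum_{k\le N}\E(Y_k-\E_kY_k)^2\le\frac4{K^2}\cdot\frac{16}3\cdot\frac{Km}n\sum_{i\notin S}L_i^2=\frac{64}3(\Gamma'')^2\le(5\Gamma'')^2.
\]
The last three terms of \eqref{eq:split} add up to at most $5\Gamma''+2\Gamma'+4\Gamma_T\le9\Gamma_T$. \qed

\subsection{Proof for Theorem~\ref{thm:upper} (Regret Bound of RevoCB)}

Take the largest integer $h\ge0$ with $N:=2^{h+1}-1\le T$.
Then $2N\ge T$. Each step uses two rounds, so epochs $0,\dots,h$ contain the first $T$ rounds.

Let $G:=\sum_{k\le N}\E a(x_k)$.
The choice of the snapshots gives $2^j\E a(z_j)=2\sum_{k\in E_{j-1}}\E a(x_k)$ for $j\ge1$.
Since $z_0=x_1$ and $a\ge0$,
\begin{equation}\label{eq:snap}
\sum_{j=0}^h2^j\,\E a(z_j)\le3G.
\end{equation}
Epoch $j$ has one round at each of its iterates and at most $2\cdot2^j$ rounds at $z_j$.
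All gaps are nonnegative and bounded by $a$, so $\Reg(T)\le G+6G=7G$.

Sum Lemma~\ref{lem:damp} over $k\le N$ and take expectations. By \eqref{eq:snap} and Lemma~\ref{lem:metric} with $u=\theta^*$,
\[
\frac G4=\Bigl(\frac{17}{20}-\frac35\Bigr)G\le360D\,\E M_N+D\sum_{j=0}^h2^j\E\varepsilon_j.
\]
Lemma~\ref{lem:select} then gives
\[
\Reg(T)\le28D\Bigl(5400\,\bar L\sqrt{\min\{T,d\}}+3244\,\Gamma_T\Bigr).
\]
This proves the first claim. Taking $S=\emptyset$ in \eqref{eq:gamma} and using $m\le n/K$ proves \eqref{eq:infinite}. \qed

\section{Proof for the Lower Bound}\label{app:lower}

Let $\rho:=D/2$. We construct two distributions over instances.
To bound the average regret under either one, we may fix the internal randomness of the algorithm.
The first construction is classical \citep{nemirovski,braun}.
The second adapts the biased-coin method \citep[see][]{agarwal} to a finite dataset with unequal gradient bounds.

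\subsection{The Dimension Term}\label{app:dimension}

For $b\in[d]$, draw independent uniform signs $\sigma_1,\dots,\sigma_b$ and define
\[
\psi(\theta):=\max\Bigl\{0,\ \frac\rho{\sqrt b}+\max_{l\le b}\sigma_l\theta^{(l)}\Bigr\}.
\]
This function is convex and $1$-Lipschitz.
On $\X$ the second argument of the outer maximum is nonnegative, and it vanishes when $\theta^{(l)}=-\sigma_l\rho/\sqrt b$ for all $l\le b$.
As the subgradient on $\X$, take $\sigma_l$ times the $l$-th basis vector, where $l$ is the smallest maximizing index.

A query at $\theta$ can be answered by exposing only some of the signs.
Go through the hidden signs in decreasing order of $|\theta^{(l)}|$, breaking ties by increasing index.
Stop after the first $l$ with $\sigma_l\theta^{(l)}\ge0$, which we call a \emph{hit}, or when no hidden sign remains.
After a hit at $l$, every hidden $l'$ satisfies $\sigma_{l'}\theta^{(l')}\le|\theta^{(l')}|\le\sigma_l\theta^{(l)}$, and equality throughout forces $l'>l$.
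So the exposed signs determine both the value and the subgradient.

Given all past exposures, the hidden signs remain independent and uniform.
Each exposure is therefore a hit with conditional probability at least $1/2$.
In particular, one query exposes at most two signs in conditional expectation.

Now take $b=\min\{T,d\}$ and $f_i=L_i\psi$, and run this procedure once in every round.
All $b$ signs are exposed within the first $b$ rounds, so the expected number of hits is at least $b/2$.
The hits occur in distinct rounds, each with $f(\theta_t)-f(\theta^*)\ge\bar L\rho/\sqrt b$.
The average regret is thus at least
\begin{equation}\label{eq:lb1}
\tfrac14D\bar L\sqrt{\min\{T,d\}}.
\end{equation}

\subsection{The Sampling Term}

\paragraph{Choice of biases.}
Let $\alpha:=Km/n\in(0,1]$.
If at most $1/\alpha$ of the $L_i$ are positive, set $\tau=0$ and $\delta_i=\mathbf 1\{L_i>0\}$.
Otherwise, by continuity, choose $\tau>0$ so that the numbers $\delta_i:=\min\{1,L_i/\tau\}$ satisfy $\sum_i\delta_i^2=1/\alpha$.
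Put $S:=\{i:L_i>\tau\}$ and $Q:=\sum_i\delta_iL_i$. Then $\delta_i=1$ on $S$, and
\begin{equation}\label{eq:biases}
\alpha\sum_i\delta_i^2\le1,\qquad\sum_{i\in S}L_i\le Q,\qquad\sum_{i\notin S}L_i^2\le\alpha Q^2.
\end{equation}
Only the last inequality needs an argument, and only when $\tau>0$.
From $\tau\delta_i\le L_i$ we get $\tau/\alpha=\tau\sum_i\delta_i^2\le Q$.
Hence $\sum_{i\notin S}L_i^2=\tau\sum_{i\notin S}\delta_iL_i\le\tau Q\le\alpha Q^2$.
Substituting this $S$ in \eqref{eq:gamma} gives
\begin{equation}\label{eq:gammaQ}
\Gamma_T\le2mQ/n.
\end{equation}

\paragraph{The instances.}
Draw a uniform sign $\chi$. Given $\chi$, draw independent signs $\sigma_i$ with means $\chi\delta_i$.
The loss of \emph{type} $i$ is $L_i|\rho+\sigma_i\theta^{(1)}|$. On $\X$ it is affine, and we use its constant gradient there.
Assign the types to the sample indices by an independent uniform permutation.
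With $V:=\sum_iL_i\sigma_i$, we have
\begin{equation}\label{eq:gap}
f(\theta)-f(\theta^*)=\frac1n\bigl(V\theta^{(1)}+\rho|V|\bigr)\quad\text{on }\X,\qquad\E|V|\ge\E[\chi V]=Q.
\end{equation}

Reveal to the algorithm the type and the sign of each sample that it inspects.
Whichever new index it picks, the type is uniform among the unused types, independently of $(\chi,\sigma)$.
We can therefore generate the same interaction by ordering the types at random in advance and handing them out in that order.

Fix a round $t$ with $t-1\le m/25$. Let $I$ be the set of the first $K(t-1)$ types in this order.
Let $\Gcal$ be the $\sigma$-field generated by these types, their order and their signs.
Then $\theta_t$ is $\Gcal$-measurable, $I$ is independent of $(\chi,\sigma)$, and $\Pr(i\in I)\le\alpha/25$.

\paragraph{What the algorithm can infer.}
Write $V=\chi Q+\sum_iL_i(\sigma_i-\chi\delta_i)$.
The summands with $i\notin I$ have conditional mean zero given $\Gcal$ and $\chi$. Thus
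\begin{equation}\label{eq:posterior}
\E\bigl|\E[V\mid\Gcal]\bigr|\le Q\,\E\bigl|\E[\chi\mid\Gcal]\bigr|+\E\Bigl|\sum_{i\in I}L_i(\sigma_i-\chi\delta_i)\Bigr|.
\end{equation}
By conditional independence and \eqref{eq:biases}, the last term is at most
\[
\Bigl(\frac\alpha{25}\sum_iL_i^2(1-\delta_i^2)\Bigr)^{1/2}\le\Bigl(\frac\alpha{25}\sum_{i\notin S}L_i^2\Bigr)^{1/2}\le\frac Q5.
\]
Given $I$, let $P_\pm$ be the law of $(\sigma_i)_{i\in I}$ when $\chi=\pm1$.
By Bayes' rule and the Cauchy--Schwarz inequality, the conditional expectation of $|\E[\chi\mid\Gcal]|$ given $I$ is
\[
\frac12\sum_s|P_+(s)-P_-(s)|\le\Bigl(1-\Bigl(\sum_s\sqrt{P_+(s)P_-(s)}\Bigr)^2\Bigr)^{1/2}
=\Bigl(1-\prod_{i\in I}(1-\delta_i^2)\Bigr)^{1/2}\le\Bigl(\sum_{i\in I}\delta_i^2\Bigr)^{1/2}.
\]
Its mean is at most $1/5$, by Jensen's inequality and \eqref{eq:biases}.
So the right side of \eqref{eq:posterior} is at most $2Q/5$.
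Since $|\theta_t^{(1)}|\le\rho$, equation \eqref{eq:gap} shows that round $t$ has expected gap at least $3\rho Q/(5n)$.

There are $\lfloor m/25\rfloor+1\ge m/25$ such rounds, and all of them lie in $[T]$.
By \eqref{eq:gammaQ}, the average regret is at least
\begin{equation}\label{eq:lb2}
\frac{3DmQ}{250n}\ge\frac{3D\Gamma_T}{500}.
\end{equation}

\subsection{Proof for Theorem~\ref{thm:lower}}

The two constructions contain finitely many instances. The largest regret among them is at least both \eqref{eq:lb1} and \eqref{eq:lb2}.
The theorem follows because $4+500/3\le200$. \qed

\section{Proof for Regret when using Non-Adaptive Sampling}\label{app:oblivious}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Fix the internal randomness of the algorithm, and with it the sequence of batches.
Take $\psi$ from Appendix~\ref{app:dimension} with $b=d$.
Choose $i^*\in[n]$ uniformly and independently. Set $f_{i^*}=L\psi$, and set all other losses to zero.
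Run the exposure procedure only in rounds whose batch contains $i^*$.

Each batch contains $i^*$ with probability $K/n$.
The expected number of signs exposed before round $t$ is therefore at most $2K(t-1)/n$.
If $t-1\le nd/(4K)$, this is at most $d/2$. By Markov's inequality, some sign is then still hidden with probability at least $1/2$.

Given the past, the first hidden sign $\sigma_l$ is uniform, so $\sigma_l\theta_t^{(l)}\ge0$ with probability at least $1/2$.
In that case the gap is at least $L\rho/(n\sqrt d)$.
Each such round thus has expected gap at least $L\rho/(4n\sqrt d)$.
At least $nd/(4K)$ of the first $T$ rounds qualify, so the average regret is at least $DL\sqrt d/(32K)$.
\end{proof}

\section{Additional Algorithm and Running Time}\label{app:additional}

\subsection{\texttt{DepRound} Algorithm}

The procedure of \citet{gandhi} takes $p\in[0,1]^n$ with an integer sum.
While $p$ is not integral, it picks two fractional coordinates $i\ne i'$ and sets
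\[
\eta_+=\min\{1-p_i,p_{i'}\},\qquad\eta_-=\min\{p_i,1-p_{i'}\}.
\]
It draws $\eta=\eta_+$ with probability $\eta_-/(\eta_++\eta_-)$, and $\eta=-\eta_-$ otherwise.
It then replaces $(p_i,p_{i'})$ by $(p_i+\eta,p_{i'}-\eta)$.
Each move makes at least one more coordinate integral. The output is $\{i:p_i=1\}$.

\subsection{Running Time of RevoCB}

Batch selection and the computation of $v_k$ take $\Ocal(n\log(n+1)+Kd)$ arithmetic operations per step.

For the parameter update we use the determinant argument of \citet{gupta}.
At step $k$, rebuild $H$ from $\lambda I_d$ by adding the active terms in order.
By the argument for \eqref{eq:leverage}, each term multiplies the determinant by at least $1+\kappa^2/4$.
The insertion threshold and $\|q_l\|\le\Lambda$ give $\gamma_l\|q_l\|^2\le\lambda k^2$, so $H\preceq\lambda(1+k^3)I_d$.
Hence $|\Act|=\Ocal(d\log(k+1))$.

If $H^{-1}$ is maintained by rank-one updates, each linear piece, insertion, removal or restart costs $\Ocal(d^2+d|\Act|)$.
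Every index is removed at most once, so the first $N$ steps have at most $2N$ pieces.
The amortized cost is therefore $\Ocal(d^2\log(N+1))$ operations and one Euclidean projection per step.

\end{document}
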